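# The E-MS Algorithm with Random Effects as Missing Data: A Sharp $\sqrt n$ Lower Bound on the Penalty

Claude

*Autonomous unpublished manuscript*

Jiang, Nguyen and Rao (2015) suggested using their E-MS algorithm to select mixed models, with the random effects regarded as missing data. We determine the penalty that this requires in regular linear and logistic mixed models with $n$ independent clusters of fixed size and independent normal random effects. Suppose that the algorithm starts at the maximum likelihood fit of the true model enlarged by one spurious random effect. If the penalties diverge and are $o(\sqrt n)$, as with the BIC, then with limiting probability at least $1/2$ the effect is never removed. This holds for every latent representation of the effect that makes the responses conditionally independent, is independent of the data when the effect is absent, and obeys a mild continuity condition. For a penalty $c\sqrt n$ we give an explicit lower bound on the error probability, and in the linear model we construct a representation that attains it. The order $\sqrt n$ is exact. With standardized random effects as the missing data, diverging $o(n)$ penalties and at least one spurious random effect, all-subsets E-MS started at the full-model fit is consistent if and only if the penalty per random effect grows faster than $\sqrt n$.

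*Key Words.* common information, consistency, data augmentation, minimal penalty, mixed model selection, variance components

## 1 Introduction

The E-MS algorithm of Jiang *et al.* (2015), hereafter JNR, updates the model together with the parameters inside the E-M iteration of Dempster *et al.* (1977). Friedman (1997, 1998) developed a similar scheme for Bayesian networks, and warned that it may stop at a poor model when much information is missing. JNR proved convergence and selection consistency for a finite class of models. Their assumption A4 requires every fixed point to minimize the observed-data criterion, and they expected it to hold with probability tending to one under regularity conditions. Xu *et al.* (2021) proved without A4 that limit points are fixed points, which leaves open whether the selected model is the right one.

JNR end their paper by proposing joint selection of fixed and random effects, with the latter treated as missing data, as a problem for future study. The proposal is attractive because it replaces a mixed model fit for each candidate by an ordinary regression. Bondell *et al.* (2010) and Ibrahim *et al.* (2011) use the same missing data in their shrinkage methods. A difficulty, however, appears in the simplest case.

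*Example 1.* Let $Y_{ij}=\mu+\sqrt\nu\,\xi_i+\epsilon_{ij}$, $i\le n$, $j\le m$, with independent $\xi_i\sim N(0,1)$ and $\epsilon_{ij}\sim N(0,\sigma^2)$. The missing data are the $\xi_i$, and the question is whether $\nu=0$. Put
$$S_{\rm b}=\frac mn\sum_i(\bar y_{i\cdot}-\bar y)^2,\qquad S_{\rm w}=\frac1{n(m-1)}\sum_{i,j}(y_{ij}-\bar y_{i\cdot})^2,\qquad F=S_{\rm b}/S_{\rm w}.$$
When $F>1$, the maximum likelihood estimator (MLE) has $\hat\sigma^2=S_{\rm w}$ and $m\hat\nu=S_{\rm b}-S_{\rm w}$. After an E-step at the MLE, the fitted error variance is $S_{\rm w}$ with the random effect and $\{S_{\rm b}+(m-1)S_{\rm w}\}/m$ without it. So E-MS keeps the effect if
$$nm\log\{1+(F-1)/m\}={\rm LR}+n\log F \tag{1}$$
exceeds the penalty, where LR is the observed-data likelihood ratio statistic.

If $\nu=0$, then LR is $O_{\rm P}(1)$, while $\sqrt n(F-1)$ is asymptotically $N\{0,2m/(m-1)\}$. With the penalty $\log n$, therefore, E-MS keeps the effect with limiting probability $1/2$. For $n=100$ and $m=5$ it does so when $F>1.046$, whereas the observed-data BIC requires $F>1.39$.

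One might hope to repair this by choosing the missing data more carefully. In mixed models that choice greatly affects the speed of E-M (Meng and van Dyk 1998), and the latent variable need not be normal, or even finite dimensional. But $\frac12\log F$ is the *common information* of the fitted distribution (Wyner 1975; Xu *et al.* 2013). It is the least mutual information between the responses and a variable that renders them independent. This suggests that the extra term in (1) is unavoidable, and we prove that, to first order, it is.

## 2 Outline of the main results

We work with linear and logistic mixed models under conditions C1 and C2 below.

Theorem 1 bounds from below the probability of retaining a spurious random effect, when the algorithm starts at or near the MLE of the true model enlarged by that effect. The bound holds for all choices of missing data that satisfy B1–B3. It also covers searches that merely improve the E-MS objective at each step, such as the generalized E-MS of Xu *et al.* (2021). Theorem 2 shows that the bound is attained in the linear model, though not always by the usual choice of missing data. Theorem 3 treats the usual choice and a start at the full-model MLE, and gives a necessary and sufficient condition on the penalty for consistency. It needs no assumption about fixed points.

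The closest earlier work on the mechanism is Nicolae *et al.* (2008). They showed that imputing under the alternative inflates a likelihood ratio statistic by the reciprocal of the relative information. A bounded inflation would not harm the consistency of the BIC. Here the inflation is at least of order $\sqrt n$, whichever latent variable is used. Balov (2013) found a $\sqrt n$ requirement for a different incomplete-data criterion, which averages likelihoods over available cases and has no E-step.

Several of our ingredients are known. Common information near independence was studied by Huang *et al.* (2020). Our constant is the value of a rank-one minimum trace factor analysis problem; see Ledermann (1940), Saunderson *et al.* (2012) and Hasan *et al.* (2018). Those are population results. We need a bound on the realized E-step, at parameter values chosen from the data, when the latent variable is arbitrary. Proposition 1 provides it, by adapting the contrastive bound on mutual information of van den Oord *et al.* (2018) and Poole *et al.* (2019). All proofs are in the Appendix.

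## 3 The E-MS algorithm for mixed models

The observations $O_i=(X_i,Y_i)$, $1\le i\le n$, are independent copies of $O=(X,Y)$. From now on, within a generic cluster, $Y_j$ denotes the $j$th of the $m\ge2$ responses. The covariate $X$ consists of bounded vectors $x_1,\dots,x_p,z_1,\dots,z_r\in\mathbb R^m$, and its law involves no parameters. Let $\xi\sim N(0,I_r)$ be independent of $X$, and put
$$\eta=\sum_{l=1}^p\beta_lx_l+\sum_{k=1}^r\sqrt{\nu_k}\,\xi_kz_k .$$
Given $(X,\xi)$ the responses are independent. In the *linear model*, $Y_j\sim N(\eta_j,\sigma^2)$. In the *logistic model*, $Y_j$ is Bernoulli with mean $\pi(\eta_j)$, where $\pi(x)=e^x/(1+e^x)$.

The parameter $\theta=(\beta,\nu,\sigma^2)$ ranges over a box $\Theta$ given by $|\beta_l|\le C$, $0\le\nu_k\le C$ and $C^{-1}\le\sigma^2\le C$, with $\sigma^2$ omitted in the logistic model. The true value is $\theta^*$, and $\ell(\theta)$ is the observed-data log-likelihood.

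A model $M$ is a set of fixed and random effects, and $\Theta_M$ is the part of $\Theta$ on which all other effects vanish. The candidate class $\mathcal M$ contains $M_{\rm opt}$, the set of effects that are nonzero under $\theta^*$. The remaining effects are called *spurious*. We assume the following throughout.

*C1.* The point $\theta^*$ lies on no face of $\Theta$ other than the faces $\nu_k=0$. No other point of $\Theta$ gives the same law of $O$. The Fisher information $\mathcal I$ at $\theta^*$, with one-sided derivatives where $\nu_k^*=0$, is nonsingular. Each $z_k$ has at least two nonzero entries with positive probability.

*C2.* The penalty $p(M)$ charges $\alpha_n$ for each fixed effect and $\lambda_n$ for each random effect. Both tend to infinity and are $o(n)$.

Under C1 and C2, minimizing the observed-data criterion $g(M,\theta)=-2\ell(\theta)+p(M)$ is consistent; see Lemma 1.

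An *augmentation* specifies, for each $\theta$, the conditional law $K_\theta(\cdot\mid o)$ of the missing data of a cluster given $O=o$. The missing data take values in a standard Borel space. With KL denoting Kullback–Leibler divergence, define
$$D(\theta,\theta')=2\sum_{i=1}^n{\rm KL}\{K_\theta(\cdot\mid O_i)\,\|\,K_{\theta'}(\cdot\mid O_i)\}.$$
E-MS takes $(M^{(t+1)},\theta^{(t+1)})$ to be a minimizer of
$$G(M,\theta\mid\theta^{(t)})=-2\ell(\theta)+D(\theta^{(t)},\theta)+p(M) \tag{2}$$
over $M\in\mathcal M$ and $\theta\in\Theta_M$. Up to a term free of $(M,\theta)$, (2) is JNR's expected complete-data information criterion. This way of writing the E-step is standard (e.g., Chrétien and Hero 2000).

More generally, a *descent sequence* is any sequence for which
$$G(M^{(t+1)},\theta^{(t+1)}\mid\theta^{(t)})\le g(M^{(t)},\theta^{(t)}). \tag{3}$$
E-MS produces such a sequence. Since $D\ge0$, the criterion $g$ is nonincreasing along it.

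The *standard augmentation* takes $\xi$ as the missing data. We now allow one component $\xi_k$ to be replaced by an arbitrary variable $W$. An augmentation is *admissible for effect $k$* if its missing data are a pair $(U,W)$, the triple $(X,Y,U)$ is distributed under each $\theta$ as $(X,Y,(\xi_l)_{l\ne k})$, and the following hold.

*B1.* Under each $\theta$, the responses are independent given $(X,U,W)$.

*B2.* If $\nu_k=0$, then $W$ is independent of $(X,Y,U)$. That is, $K_\theta(du,dw\mid o)=K_\theta(du\mid o)\,q_\theta(dw)$ for all $o$.

*B3.* There are $\rho_1\ge0$, $\rho_2>0$ and a function $L$ with ${\rm E}L(O)<\infty$ such that, for all $\theta,\theta'$ near $\theta^*$ with $\nu_k,\nu_k'>0$,
$$\|K_\theta(\cdot\mid o)-K_{\theta'}(\cdot\mid o)\|_1\le L(o)\min(\nu_k,\nu'_k)^{-\rho_1}|\theta-\theta'|^{\rho_2}.$$

The standard augmentation is admissible with $\rho_1=0$ and $\rho_2=1/2$. Indeed, its conditional density is Lipschitz in $L^1$ as a function of $(\beta,\sqrt\nu,\sigma^2)$, with a constant polynomial in $|y|$.

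*Note.* B1 and B2 express what it means to treat a random effect as missing data, and the lower bound needs both. For $r=1$, a constant $W$ violates only B1, and $W=Y$ violates only B2. In both cases $D\equiv0$, and E-MS is direct minimization of $g$.

## 4 The minimal penalty for E-MS

### 4.1 A lower bound for all admissible augmentations

For $a\in\mathbb R^m$ put
$$d(a)=\Big(2\max_j|a_j|-\sum_j|a_j|\Big)_+,\qquad \tau(a)=|a|^2-d(a)^2 .$$
Fix a spurious random effect $k$. With $\eta^*$ denoting the true linear predictor, define $\kappa={\rm E}\,\tau(a^*)$, where
$$a_j^*=z_{kj}/\sigma^*\ \text{ (linear model)},\qquad a_j^*=2\pi'(\eta^*_j)z_{kj}\ \text{ (logistic model)}.$$
We have $\tau(a)>0$ whenever $a$ has two nonzero entries, so $\kappa>0$ by C1. For $\delta>0$ let
$$\Theta_n(\delta)=\{\theta\in\Theta:\ \sqrt n\,|\theta-\theta^*|\le1/\delta,\ \sqrt n\,\nu_k\ge\delta\}.$$

**Proposition 1.** *Let the augmentation be admissible for a spurious effect $k$, and let $\delta,\varepsilon>0$. With probability tending to one,*
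$$D(\theta,\theta')\ge(1-\varepsilon)\,\kappa\,n\nu_k$$
*simultaneously for all $\theta\in\Theta_n(\delta)$ and all $\theta'\in\Theta$ with $\nu'_k=0$.*

Let $M_1=M_{\rm opt}\cup\{k\}$. Let $\mathcal I_1$ be the submatrix of $\mathcal I$ for the parameters of $M_1$, and let $\omega^2$ be the diagonal entry of $\mathcal I_1^{-1}$ for $\nu_k$. Write $\Phi$ for the standard normal distribution function.

**Theorem 1.** *Suppose that $M_1\in\mathcal M$ and $\lambda_n/\sqrt n\to c\in[0,\infty)$. Take any augmentation admissible for $k$, and any descent sequence with $M^{(0)}=M_1$ and $\ell(\theta^{(0)})\ge\max_{\Theta_{M_1}}\ell-o_{\rm P}(1)$. Then*
$$\liminf_{n\to\infty}{\rm P}\{M^{(t)}=M_1\text{ for all }t\}\ \ge\ 1-\Phi\Big(\frac c{\kappa\omega}\Big). \tag{4}$$

For the BIC the right side is $1/2$. By passing to subsequences, we see that consistency from such a start requires $\lambda_n/\sqrt n\to\infty$.

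*Note.* Theorem 1 does not contradict the theorems of JNR. It shows that their assumption A4 fails. With limiting probability at least the right side of (4), the MLE under $M_1$ is a fixed point that does not minimize $g$. This happens with a fixed number of parameters, a correctly specified model, and as few as two candidates.

### 4.2 An augmentation that attains the bound

Consider the linear model and write $z=z_k$. If $d(z)=0$, set $\Gamma(z)=zz'$. Otherwise one entry dominates, say the first, and we set
$$\Gamma(z)=zz'+d(z)\,{\rm diag}(-|z_{k1}|,|z_{k2}|,\dots,|z_{km}|).$$
This matrix agrees with $zz'$ off the diagonal and has trace $\tau(z)$. It is also positive semidefinite. To see this in the second case, change signs so that $z\ge0$. Then $(1,-1,\dots,-1)'$ is a null vector, and deleting the first row and column leaves a positive semidefinite matrix.

Put $\Gamma_\theta=\Gamma(z)$ for $\nu_k\le\nu_0$ and $\Gamma_\theta=zz'$ for $\nu_k\ge2\nu_0$, and interpolate linearly in between. The matrix $\Psi_\theta=\sigma^2I_m+\nu_k(zz'-\Gamma_\theta)$ is diagonal. It is uniformly positive definite if the constant $\nu_0>0$ is small enough. The *minimum trace augmentation* is defined by
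$$Y=\sum_l\beta_lx_l+\sum_{l\ne k}\sqrt{\nu_l}\,\xi_lz_l+\sqrt{\nu_k}\,\Gamma_\theta^{1/2}W+\Psi_\theta^{1/2}\epsilon,$$
where $W$ and $\epsilon$ are independent $N(0,I_m)$ vectors, independent of $(X,U)$. Conditions B1 and B2 are immediate, and B3 holds as for the standard augmentation.

**Theorem 2.** *In the linear model, suppose that $M_1\in\mathcal M$ and $\lambda_n/\sqrt n\to c\in[0,\infty)$. Start E-MS at $M_1$ and its MLE. Put $\tilde\kappa=\kappa$ for the minimum trace augmentation, and $\tilde\kappa={\rm E}|z_k|^2/\sigma^{*2}$ for the standard one. In either case*
$${\rm P}\{M^{(t)}=M_1\text{ for all }t\}\to1-\Phi\Big(\frac c{\tilde\kappa\omega}\Big),\qquad{\rm P}\{M^{(t)}=M_{\rm opt}\text{ for all }t\ge1\}\to\Phi\Big(\frac c{\tilde\kappa\omega}\Big).$$

Thus (4) cannot be improved in the linear model. For $c>0$, the standard augmentation is optimal exactly when $d(z_k)=0$ almost surely.

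*Example 2.* For the random intercept of Example 1, we have $d(z)=0$ and $\kappa\omega=\{2m/(m-1)\}^{1/2}$. No admissible augmentation has a smaller limiting error than the standard one. For a random slope with $z=(1,10)'$, we have $|z|^2=101$ and $\tau(z)=20$. The standard augmentation then needs about five times the penalty of the optimal one to reach the same limiting error.

### 4.3 Consistency

**Theorem 3.** *Consider E-MS with the standard augmentation, in the linear or logistic model.*

*(i) If $\lambda_n/\sqrt n\to\infty$ and $\theta^{(0)}=\theta^*+O_{\rm P}(n^{-1/2})$, then*
$${\rm P}\{M^{(t)}=M_{\rm opt}\text{ for all }t\ge1\}\to1 .$$

*(ii) Suppose that $\mathcal M$ contains the full model, and contains $M_{\rm opt}\cup\{k\}$ for some spurious random effect $k$. Start at the full model and its MLE. Then ${\rm P}\{M^{(t)}=M_{\rm opt}\text{ for all large }t\}\to1$ if and only if $\lambda_n/\sqrt n\to\infty$.*

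The heavy penalty is needed only for the random effects. One may keep $\alpha_n=\log n$ for the fixed effects.

*Note.* Starting from a small model is no remedy for the standard augmentation. If $\nu_k^{(t)}=0$, then in the E-step $\xi_k$ is standard normal and independent of everything else. The complete-data log-likelihood is concave in $\eta$. By Jensen's inequality, deleting effect $k$ from any model that contains it lowers (2) by at least $\lambda_n$. So all-subsets E-MS never adds a random effect.

## 5 Discussion

A spurious variance component is estimated at order $n^{-1/2}$ about half of the time. The likelihood gains an amount of order $n\hat\nu^2$ from it, which is bounded. But a latent variable that explains a covariance $\hat\nu$ must carry information of order $\hat\nu$ about each cluster, and E-MS counts all of this information as evidence for the current model. The resulting term, of order $n\hat\nu$, is what the penalty must overcome.

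The results have limits. Theorem 1 concerns starts at or near the MLE, and we have proved its constant sharp only for the linear model. We have not treated crossed designs, correlated random effects, growing cluster sizes, or E-MS with the fence.

## Appendix: Proofs

We write w.p.$\to1$ for "with probability tending to one". Probabilities without a subscript refer to $\theta^*$, except in Steps 1–4 of A.2, where they refer to $\theta$.

### A.1 Preliminaries

The first lemma collects standard likelihood asymptotics at a boundary point (cf. Self and Liang 1987).

**Lemma 1.** *(a) There is $c_1>0$ such that, w.p.$\to1$, $\max_{\Theta_M}\ell\le\ell(\theta^*)-c_1n$ for every $M\not\supseteq M_{\rm opt}$.*

*(b) We have $\max_\Theta\ell-\ell(\theta^*)=O_{\rm P}(1)$. If $A_n=O_{\rm P}(1)$, the set $\{\theta:\ell(\theta)\ge\ell(\theta^*)-A_n\}$ lies within $O_{\rm P}(n^{-1/2})$ of $\theta^*$.*

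*(c) The vector $\Delta_n=n^{-1/2}\nabla\ell(\theta^*)$ converges in law to $N(0,\mathcal I)$. Uniformly over $\theta=\theta^*+h/\sqrt n\in\Theta$ with $h$ bounded,*
$$n^{-1/2}\nabla\ell(\theta)=\Delta_n-\mathcal Ih+o_{\rm P}(1),\qquad\ell(\theta)-\ell(\theta^*)=h'\Delta_n-\tfrac12h'\mathcal Ih+o_{\rm P}(1).$$

*Proof.* The log-density of $Y$ given $X$, and its first three derivatives, are bounded on $\Theta$ by a polynomial in $|y|$. In the linear model this follows from the normal density. In the logistic model the density is ${\rm E}F(\eta)$, where $F(\eta)=\prod_j{\rm P}(y_j\mid\eta_j)$ and the expectation is over $\xi$. It is bounded away from zero. Gaussian integration by parts gives
$$\partial\,{\rm E}F(\eta)/\partial\nu_k=\tfrac12{\rm E}\,(z_k'\nabla)^2F(\eta),$$
also at $\nu_k=0$. The formula can be iterated, and each derivative of $F$ is bounded by a constant times $F$.

The uniform law of large numbers and identifiability now give (a), and place the set in (b) within $o_{\rm P}(1)$ of $\theta^*$. On a small neighborhood of $\theta^*$ we have $\nabla^2\ell\le-n\mathcal I/2$, w.p.$\to1$. The central limit theorem and Taylor expansion give (b) and (c). $\square$

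Let $U_*=(\xi_l)_{l\in M_{\rm opt}}$. Define $D_*$ in the same way as $D$, using the conditional laws of $U_*$ alone.

**Lemma 2.** *There is a polynomial $L_0$ such that, with $\Lambda_n=\sum_iL_0(|Y_i|)$, the following hold.*

*(a) For the standard augmentation, $D(\theta,\theta')\le\Lambda_n|\vartheta-\vartheta'|^2$ on $\Theta$, where $\vartheta=(\beta,\sqrt\nu,\sigma^2)$.*

*(b) For $\theta$ near $\theta^*$, $D_*(\theta,\theta^*)\le\Lambda_n|\theta-\theta^*|^2$.*

*Proof.* For (a), the second derivatives in $\vartheta'$ of the conditional log-density of $\xi$ are bounded by a polynomial in $|y|$ and $|\xi|$. The conditional moments of $\xi$ are bounded by polynomials in $|y|$. The divergence and its gradient in $\vartheta'$ vanish at $\vartheta'=\vartheta$, so Taylor's theorem applies.

For (b), use the same argument in the coordinates $\theta$. The spurious random effects are integrated out, so the density is smooth in their variances, as in Lemma 1. The other variances are bounded away from zero near $\theta^*$. $\square$

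### A.2 Proof of Proposition 1

Write $\nu=\nu_k$ and $z=z_k$, and in this subsection let $z_j$ be the entries of $z$. Let $\eta^\circ$ be the linear predictor without effect $k$, which is a function of $(X,U,\theta)$. Under any admissible augmentation, the law of $Y$ given $(X,U)$ is that of the model with predictor $\eta^\circ+\sqrt\nu Zz$, where $Z\sim N(0,1)$. We may assume $\varepsilon<1/5$, and it suffices to prove the bound with $5\varepsilon$ in place of $\varepsilon$.

*Step 1: bounded scores.* We construct $s=s_\theta(X,Y,U)\in\mathbb R^m$, with $|s|\le S$ for a constant $S$, such that $s_j$ depends on $Y$ only through $Y_j$ and
$${\rm E}(e^{t's}\mid X,U)\le e^{v|t|^2/2}\quad(t\in\mathbb R^m), \tag{5}$$
$${\rm E}(s_js_l\mid X,U)=\nu a_ja_l+O(\nu^{3/2})\quad(j\ne l). \tag{6}$$
Here $v\ge1$ is nonrandom with $v=1+O(\nu)$, and the $O$ terms are uniform. The vector $a=a_\theta(X,U)$ will satisfy ${\rm E}\tau(a)\ge(1-\varepsilon)\kappa$ for $\theta$ near $\theta^*$.

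We use Gaussian concentration: a $\Lambda$-Lipschitz function $F$ of a standard normal vector satisfies ${\rm E}e^{F-{\rm E}F}\le e^{\Lambda^2/2}$ (Boucheron *et al.* 2013, Theorem 5.5).

In the linear model, let $s_j$ be $(Y_j-\eta^\circ_j)/\sigma$ clipped to $[-c_0,c_0]$. It has conditional mean zero by symmetry. The variable $t's$ is a Lipschitz function of a standard normal vector with $\Lambda^2=|t|^2(1+\nu|z|^2/\sigma^2)$, which gives (5). Given $Z$, the $s_j$ are independent with means $\chi(\sqrt\nu Zz_j/\sigma)$, where
$$\chi(x)=\{2\Phi(c_0)-1\}x+O(x^2)$$
is the mean of a clipped $N(x,1)$ variable. So (6) holds with $a=\{2\Phi(c_0)-1\}z/\sigma$. We take $c_0$ large.

In the logistic model, let $s_j=2\{Y_j-{\rm E}(Y_j\mid X,U)\}$. Given $Z$, Hoeffding's lemma contributes the factor $e^{|t|^2/2}$. The conditional mean of $t's$ is Lipschitz in $Z$ with $\Lambda\le\sqrt\nu\,|t||z|/2$. This gives (5). Expanding $\pi(\eta_j^\circ+\sqrt\nu Zz_j)$ gives (6) with $a_j=2\pi'(\eta_j^\circ)z_j$. By bounded convergence, ${\rm E}\tau(a)\to\kappa$ as $\theta\to\theta^*$.

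*Step 2: the latent variable must predict the scores.* Let $\bar s(X,U,W)={\rm E}(s\mid X,U,W)$, in a version bounded everywhere by $S$. The matrix $H={\rm E}(\bar s\bar s'\mid X,U)$ is positive semidefinite. By B1, its off-diagonal entries are given by (6).

There are unit vectors $b_1,\dots,b_m\in\mathbb R^2$ with $|\sum_ja_jb_j|=d(a)$. If $d(a)=0$, close a possibly degenerate polygon with sides $|a_j|$. Otherwise, point the longest side against all the others. Hence
$$0\le\sum_{j,l}H_{jl}\,b_j'b_l={\rm tr}\,H+\nu\{d(a)^2-|a|^2\}+O(\nu^{3/2}).$$
Taking expectations,
$${\rm E}|\bar s|^2\ge(1-\varepsilon)\kappa\nu-O(\nu^{3/2}). \tag{7}$$

*Step 3: a bounded statistic that does not involve $\theta'$.* Put $B=3S^2/2$ and fix a block size $J$. Given laws $P_1,\dots,P_J$ of $(U,W)$, let $(U_i,W_i)\sim P_i$ be independent, and write $\mathbf U=(U_1,\dots,U_J)$. Define
$$T(P_1,\dots,P_J)=\sup\sum_{i=1}^J{\rm E}\,\phi_i(\mathbf U,W_i).$$
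The supremum is over measurable functions with $|\phi_i|\le2B$ and $\sum_ie^{\phi_i(\mathbf u,w)}\equiv J$. It can be restricted to a fixed countable family of simple functions, so $T$ is measurable.

Since $\phi_i\equiv0$ is allowed and every $\phi_i\le\log J$, we have $0\le T\le J\log J$. The bound on $|\phi_i|$ gives
$$|T(P_1,\dots,P_J)-T(P'_1,\dots,P'_J)|\le2BJ\sum_i\|P_i-P_i'\|_1. \tag{8}$$
Moreover, for any laws $Q_1,\dots,Q_J$ of $U$ and any single law $q$ of $W$,
$$T(P_1,\dots,P_J)\le\sum_i{\rm KL}(P_i\,\|\,Q_i\otimes q). \tag{9}$$
To prove (9), let $P_{\mathbf U}$ be the law of $\mathbf U$. By the chain rule and independence, the $i$th divergence is at least the divergence of the law of $(\mathbf U,W_i)$ from $P_{\mathbf U}\otimes q$. By the Donsker–Varadhan inequality and $\log x\le x-1$, this is at least
$${\rm E}\phi_i(\mathbf U,W_i)+1-\int e^{\phi_i}\,d(P_{\mathbf U}\otimes q).$$
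On summing over $i$, the last two terms cancel.

Now form $\lfloor n/J\rfloor$ disjoint blocks of $J$ clusters. Evaluate $T$ on each block with $P_i=K_\theta(\cdot\mid O_i)$, and let $T_n(\theta)$ be twice the sum of these values. By B2 and (9),
$$D(\theta,\theta')\ge T_n(\theta)\quad\text{whenever }\nu_k'=0. \tag{10}$$

*Step 4: the mean of the statistic.* For $o=(x,y)$ put
$$f(o,u,w)=v^{-1}\{\bar s(x,u,w)'s(x,y,u)-\tfrac12|\bar s(x,u,w)|^2\}.$$
Then $|f|\le3S|\bar s|/(2v)\le B$. Within a block, write $f_{ji}=f(O_j,U_j,W_i)$.

For $j=i$ we have ${\rm E}f_{ii}={\rm E}|\bar s|^2/(2v)$ and ${\rm E}f_{ii}^2\le3B\,{\rm E}f_{ii}$. Since $e^x-1\le x+e^Bx^2/2$ for $|x|\le B$, it follows that
$${\rm E}(e^{f_{ii}}-1)\le C_1{\rm E}f_{ii},\qquad C_1=1+\tfrac32Be^B.$$
For $j\ne i$, the variable $W_i$ is independent of $(O_j,U_j)$. Applying (5) with $t=\bar s(X_j,U_j,W_i)/v$ gives ${\rm E}e^{f_{ji}}\le1$.

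Given the observed block, the functions
$$\phi_i(\mathbf u,w)=f(O_i,u_i,w)-\log\Big\{J^{-1}\sum_je^{f(O_j,u_j,w)}\Big\}$$
are allowed in the definition of $T$. Using $\log x\le x-1$ again,
$${\rm E}T\ge\sum_i{\rm E}\Big(f_{ii}+1-J^{-1}\sum_je^{f_{ji}}\Big)\ge(J-C_1)\frac{{\rm E}|\bar s|^2}{2v}.$$
Choose $J\ge C_1/\varepsilon$. Together with (7), this gives ${\rm E}_\theta T_n(\theta)\ge(1-3\varepsilon)\kappa n\nu$ for all $\theta\in\Theta_n(\delta)$, once $n$ is large.

*Step 5: uniformity under the true law.* The statistic $T_n(\theta)$ is a sum of independent variables with values in $[0,2J\log J]$, and $n\nu\ge\delta\sqrt n$. By the multiplicative Chernoff bound, the event
$$\mathcal B_\theta=\{T_n(\theta)<(1-4\varepsilon)\kappa n\nu\}$$
has ${\rm P}_\theta(\mathcal B_\theta)\le e^{-c_2\sqrt n}$, where $c_2>0$ does not depend on $\theta\in\Theta_n(\delta)$. A change of measure gives
$${\rm P}_{\theta^*}\{\mathcal B_\theta,\ \ell(\theta)\ge\ell(\theta^*)-\log n\}\le ne^{-c_2\sqrt n}.$$
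By Lemma 1(c), the inequality $\ell(\theta)\ge\ell(\theta^*)-\log n$ holds on all of $\Theta_n(\delta)$, w.p.$\to1$.

Take an $n^{-A}$-net of $\Theta_n(\delta)$ with polynomially many points, where $A\rho_2>1+\rho_1/2$. By the union bound, w.p.$\to1$ no event $\mathcal B_\theta$ occurs on the net. By (8) and B3, moving to the nearest net point changes $T_n$ by at most
$$4BJ(\sqrt n/\delta)^{\rho_1}n^{-A\rho_2}\sum_iL(O_i)=o_{\rm P}(1).$$
Taking also $A>1$, the change in $n\nu$ is $o(1)$. Hence, w.p.$\to1$, $T_n(\theta)\ge(1-5\varepsilon)\kappa n\nu$ on all of $\Theta_n(\delta)$. The result follows from (10). $\square$

### A.3 Proof of Theorem 1

Let $\Delta_{n1}$ be the subvector of $\Delta_n$ for $M_1$, and let $\zeta_n$ be the $\nu_k$-coordinate of $\mathcal I_1^{-1}\Delta_{n1}$. Then $\zeta_n$ converges in law to $N(0,\omega^2)$. Put
$$\mathcal L_n=\{\theta\in\Theta_{M_1}:\ell(\theta)\ge\ell(\theta^{(0)})\}.$$
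By Lemma 1(b), this set lies within $O_{\rm P}(n^{-1/2})$ of $\theta^*$. Under $M_1$ the local parameter $h$ ranges over a half-space. On it, the strictly concave quadratic of Lemma 1(c) has a maximizer whose $\nu_k$-coordinate is $\max(\zeta_n,0)$. Therefore
$$\sup_{\theta\in\mathcal L_n}|\sqrt n\,\nu_k-\max(\zeta_n,0)|=o_{\rm P}(1). \tag{11}$$

Fix $\gamma>0$ and work on the event $\{\kappa\zeta_n>c+\gamma\}$, discarding events of vanishing probability. Apply Proposition 1, in which $\delta$ may be arbitrarily small. With (11) it gives
$$D(\theta,\theta')\ge(c+\gamma/2)\sqrt n\quad\text{for all }\theta\in\mathcal L_n\text{ and all }\theta'\text{ with }\nu_k'=0.$$

Suppose that $M^{(0)}=\dots=M^{(t)}=M_1$. Since $g$ is nonincreasing, $\theta^{(t)}\in\mathcal L_n$. Also, (3) gives
$$D(\theta^{(t)},\theta^{(t+1)})+p(M^{(t+1)})-p(M_1)\le2\ell(\theta^{(t+1)})-2\ell(\theta^{(0)}). \tag{12}$$
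By Lemma 1(b), the right side is bounded above by an $O_{\rm P}(1)$ variable that does not depend on $t$. The model could change in three ways.

- If $M^{(t+1)}\not\supseteq M_{\rm opt}$, the right side is at most $-c_1n$, while the left side is at least $-p(M_1)=-o(n)$.
- If $M^{(t+1)}$ strictly contains $M_1$, the left side is at least $\min(\alpha_n,\lambda_n)\to\infty$.
- If $M^{(t+1)}$ contains $M_{\rm opt}$ but omits $k$, the left side is at least $(c+\gamma/2)\sqrt n-\lambda_n\to\infty$.

Each case contradicts (12), outside an exceptional event that does not depend on $t$. By induction, $M^{(t)}=M_1$ for all $t$. Letting $\gamma\downarrow0$ proves (4). $\square$

### A.4 Proof of Theorem 2

For the standard and minimum trace augmentations, $G$ is continuous in $\theta$, so the minimizers in (2) exist. Split the missing data as $(U_*,V)$. When all spurious variances vanish, $V$ has the standard normal law $q$ and is independent of $(O,U_*)$. Define
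$$R_n(\theta)=2\sum_i{\rm E}_\theta\big[{\rm KL}\{K_\theta(dv\mid U_*,O_i)\,\|\,q\}\,\big|\,O_i\big].$$
The chain rule gives
$$D(\theta,\theta')=D_*(\theta,\theta')+R_n(\theta)\quad\text{if all spurious variances vanish at }\theta'. \tag{13}$$

**Lemma 3.** *Run E-MS with either augmentation from $\theta^{(0)}=\theta^*+O_{\rm P}(n^{-1/2})$, and write $R_n=R_n(\theta^{(0)})$. For any constants $\gamma_n\to\infty$,*
$${\rm P}\{R_n\le\lambda_n-\gamma_n,\text{ and }M^{(t)}\ne M_{\rm opt}\text{ for some }t\ge1\}\to0.$$

*Proof.* Compare the first step with the candidate $(M_{\rm opt},\theta^*)$. By (13) and Lemma 2(b),
$$g(M^{(1)},\theta^{(1)})+D(\theta^{(0)},\theta^{(1)})\le g(M_{\rm opt},\theta^*)+R_n+O_{\rm P}(1). \tag{14}$$
Work on $\{R_n\le\lambda_n-\gamma_n\}$. Lemma 1(a) forces $M^{(1)}\supseteq M_{\rm opt}$. Lemma 1(b) then gives $p(M^{(1)})-p(M_{\rm opt})<\lambda_n$, so $M^{(1)}$ has no spurious random effect.

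Now (13) applies to $\theta^{(1)}$, and gives $D(\theta^{(0)},\theta^{(1)})\ge R_n$. The term $R_n$ cancels in (14), leaving
$$g(M^{(t)},\theta^{(t)})\le g(M^{(1)},\theta^{(1)})\le g(M_{\rm opt},\theta^*)+O_{\rm P}(1)\quad\text{for all }t\ge1.$$
By Lemma 1(a), (b) and C2, w.p.$\to1$ no model other than $M_{\rm opt}$ satisfies this inequality. $\square$

We next compute $R_n(\theta)$ for $\theta\in\Theta_{M_1}$ near $\theta^*$. The spurious $\xi_l$ with $l\ne k$ are then independent of everything else and contribute nothing. Let $A=\Gamma(z)^{1/2}$ for the minimum trace augmentation, and $A=z$ for the standard one. Put $\Sigma=\sigma^2I_m+\nu_kzz'$ and $\tilde Y=Y-\eta^\circ$. Given $(U_*,O)$,
$$W\sim N\big(\sqrt{\nu_k}\,A'\Sigma^{-1}\tilde Y,\ I-\nu_kA'\Sigma^{-1}A\big).$$
Twice the divergence of this law from the standard normal is
$$\nu_k\,\tilde Y'\Sigma^{-1}AA'\Sigma^{-1}\tilde Y+O(\nu_k^2).$$
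At $\theta^*$ the quadratic form has mean ${\rm E}\,{\rm tr}(AA')/\sigma^{*2}=\tilde\kappa$. Its conditional mean given $O$ is continuous in $\theta$ and bounded by a polynomial in $|Y|$. The uniform law of large numbers gives
$$R_n(\theta)=n\nu_k\{\tilde\kappa+o_{\rm P}(1)\}, \tag{15}$$
uniformly over $\theta\in\Theta_{M_1}$ within $O_{\rm P}(n^{-1/2})$ of $\theta^*$.

For such $\theta$, the chain rule with conditioning on all of $U$ gives $D(\theta,\theta')\ge R_n(\theta)$ whenever $\nu'_k=0$. So (15) can replace Proposition 1 in A.3. Hence the first probability in Theorem 2 has lower limit at least $1-\Phi\{c/(\tilde\kappa\omega)\}$.

For the second probability, work on $\{\tilde\kappa\zeta_n<c-\gamma\}$ with $\gamma>0$ small.

- If $c>\gamma$, then (11) and (15) give $R_n\le(c-\gamma/2)\sqrt n$, w.p.$\to1$.
- If $c=0$, the MLE has $\hat\nu_k=0$, w.p.$\to1$, and so $R_n=0$. Otherwise it would be a stationary point in $\Theta_{M_1}$, and Lemma 1(c) would give $\sqrt n\,\hat\nu_k=\zeta_n+o_{\rm P}(1)<0$.

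In both cases Lemma 3 applies. Letting $\gamma\downarrow0$, the second probability has lower limit at least $\Phi\{c/(\tilde\kappa\omega)\}$. The two events are disjoint and the two lower bounds sum to one, so both are limits. $\square$

### A.5 Proof of Theorem 3

(i) By (13), Lemma 2(a) and $(\sqrt x-\sqrt y)^2\le|x-y|$,
$$R_n\le D(\theta^{(0)},\theta^*)=O_{\rm P}(\sqrt n).$$
Both (13) and Lemma 3 hold for the standard augmentation in the logistic model as well, with the same proofs. Apply Lemma 3 with $\gamma_n=\lambda_n/2$.

(ii) Sufficiency follows from (i) and Lemma 1(b). For necessity, pass to a subsequence along which $\lambda_n/\sqrt n\to c<\infty$. Let $\hat\theta$ be the full-model MLE, and let $e_l$ be the coordinate vector of $\nu_l$. For a constant $H_0>0$ put
$$h^\circ=H_0e_k,\qquad\Delta^\circ=\mathcal Ih^\circ-\sum_le_l,$$
where the sum is over the spurious random effects other than $k$. On the cone where the spurious variance coordinates are nonnegative, $h'\Delta^\circ-h'\mathcal Ih/2$ is maximized at $h^\circ$. The maximizer is a Lipschitz function of the linear term.

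Work on $\{|\Delta_n-\Delta^\circ|<\gamma\}$, where $0<\gamma\le1$. This event has positive limiting probability. By Lemma 1(b), (c), there is a constant $C_0$, depending only on $\mathcal I$, such that outside an event of vanishing probability
$$|\sqrt n(\hat\theta-\theta^*)-h^\circ|\le C_0\gamma,$$
$$|\sqrt n(\theta-\theta^*)-h^\circ|\le C_0\quad\text{on }\ \mathcal L_n'=\{\theta\in\Theta:2\ell(\theta)\ge2\ell(\hat\theta)-1\}.$$
Take $H_0=C_0+2(c+1)/\kappa$. Proposition 1 with $\varepsilon=1/2$ gives
$$D(\theta,\theta')\ge(c+1)\sqrt n\quad\text{for all }\theta\in\mathcal L_n'\text{ and all }\theta'\text{ with }\nu'_k=0. \tag{16}$$

Now take $\gamma$ small. By Lemma 1(c), $\partial\ell/\partial\nu_l<0$ at $\hat\theta$ for each spurious $l\ne k$, so these $\hat\nu_l$ are zero. Setting the spurious fixed effects of $\hat\theta$ to zero therefore gives a point $\tilde\theta\in\Theta_{M_1}$. It differs from $\hat\theta$ only in $\beta$, by at most $C_0\gamma/\sqrt n$. By Lemmas 1(c) and 2(a), for $\gamma$ small enough,
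$$2\ell(\hat\theta)-2\ell(\tilde\theta)+D(\hat\theta,\tilde\theta)\le1.$$
Compare the first step with $(M_1,\tilde\theta)$, and use (3) for the later steps. This gives
$$G(M^{(t+1)},\theta^{(t+1)}\mid\theta^{(t)})\le-2\ell(\hat\theta)+1+p(M_1)\quad\text{for all }t\ge0. \tag{17}$$

Suppose that $\theta^{(t)}\in\mathcal L_n'$, as is true for $t=0$. By (17) and Lemma 1(a), $M^{(t+1)}\supseteq M_{\rm opt}$. If $M^{(t+1)}$ omitted $k$, then (16) and (17) would give $(c+1)\sqrt n\le\lambda_n+1$, which is false for large $n$. So $M^{(t+1)}\supseteq M_1$, and (17) then gives $\theta^{(t+1)}\in\mathcal L'_n$. By induction, effect $k$ is never removed, on an event whose probability stays bounded away from zero along the subsequence. $\square$
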